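\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Pessimistic bilevel linear optimization with coupling
  inequalities\\ needs a big M of quadratic length\\ but admits
  certificates of linear length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Buchheim proved that bilevel linear optimization belongs to NP and,
  for the optimistic scenario, computed a correct ``big M'' of
  polynomial encoding length. We determine how large the big M must be
  in the pessimistic scenario. Given $k$ coupling inequalities,
  $r\ge 2$ lower level equations, and integer data bounded
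  by~$\Delta$, its worst-case value is $\Theta(\Delta^{k(r+1)})$ for
  fixed $k$ and~$r$, whereas $O(\Delta^{k+r})$ suffices in the
  optimistic scenario or when the coupling constraints are equations.
  For $N$ variables and constraints with data in $\{0,\pm1\}$, its
  worst-case encoding length is $\Theta(N^2\log N)$ instead of
  $O(N\log N)$. No such growth is necessary for the certificates,
  where one bit per inequality is enough. For instances having an
  optimal solution, this yields an algorithm whose running time is
  $2^N$ times a polynomial, and a polynomial-size reformulation with
  at most $N$ binary variables and the same optimal value.
\end{abstract}

\section{Introduction}

We study bilevel linear optimization problems in which the leader has
to be prepared for every optimal answer of the follower. An instance
consists of $c\in\Q^n$, $q\in\Q^m$, $A\in\Q^{k\times n}$,
$B\in\Q^{k\times m}$, $a\in\Q^k$, $T\in\Q^{r\times n}$,
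$W\in\Q^{r\times m}$, and $h\in\Q^r$, where $k\ge1$. For an upper
level decision~$x$, let $Y(x)$ be the set of optimal solutions of
\begin{equation}\label{ll}\tag{LL}
\begin{array}{ll}
  \min & \, q^\top y\\
  \textnormal{~s.t.} & Tx+Wy=h,~y\ge 0\;.
\end{array}
\end{equation}
The \emph{pessimistic} problem~\cite{wiesemann13,zeng20,henke25} then reads
\begin{equation}\label{pblp}\tag{PBLP}
\begin{array}{ll}
  \min & \, c^\top x\\
  \textnormal{~s.t.} & x\ge 0,~Y(x)\neq\emptyset\\
  & Ax+By\le a\quad\text{for all }y\in Y(x)\;,
\end{array}
\end{equation}
and the \emph{optimistic} problem arises when ``for all'' is replaced
by ``for some''. We write $A_i$ and $B_i$ for the $i$-th rows of $A$
and $B$, and we put $N:=n+m+k+r$. Constraints on $x$ alone are counted
among the $k$ \emph{coupling constraints}. An additional objective
term $d^\top y$ can be moved into one more coupling constraint by
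means of an epigraph variable. An instance is called \emph{solvable}
if it has an optimal solution.

Our starting point is a paper of Buchheim~\cite{buchheim23}, who shows
that the decision version belongs to NP in both scenarios. He states
the coupling constraints as equations. An equation is a pair of
inequalities, but in the pessimistic scenario an inequality cannot be
turned into an equation by a slack variable, since neither player can
be put in charge of the slack; see~\cite[Remark~2.3]{duer26}.
Buchheim's pessimistic certificate consists of $2k+2$ lower level
bases. His proof carries over to~\eqref{pblp} with one basis per
inequality, so that the certificate lists about $kr$ indices in either
case.

The second topic of~\cite{buchheim23} is the reformulation by
Karush-Kuhn-Tucker (KKT) conditions~\cite{fortuny81}. Its
complementarity constraints are linearized with the help of an upper
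bound~$M$ on the lower level variables, and of a similar bound on the
dual ones. Checking given bounds is hard~\cite{kleinert20}, but
Buchheim computes correct bounds of polynomial encoding length. He
does so only for the optimistic scenario.

In the pessimistic scenario, the KKT approach uses one copy $y^i$ of
the lower level variables for each coupling
constraint~\cite{zeng20,henke25}. This copy stands for a
\emph{worst-case response} for row~$i$, i.e., a maximizer of $B_iy$
over~$Y(x)$. Accordingly, we call $M$ \emph{bilevel-correct} for a
solvable instance if some optimal $x$ has worst-case responses
$y^1,\dots,y^k$ all of whose entries are at most~$M$. Let
$M(k,r,\Delta)$ be the smallest number that is bilevel-correct for all
solvable instances with the given $k$ and $r$ and with integer data of
absolute value at most~$\Delta$, where $n$ and $m$ are arbitrary. That
its encoding length is polynomial is not surprising; polynomial bounds
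on solution sizes are known even for any fixed number of
levels~\cite{sugishita26}. We are not aware of any earlier lower bound
that exceeds the one for single-level problems, which comes from
Cramer's rule and has degree $k+r$ in~$\Delta$.

In Section~\ref{sec_bigm}, we prove
\begin{align}
  M(k,r,\Delta)&=\Theta\big(\Delta^{k(r+1)}\big)
  &&\text{for fixed $k\ge1$ and $r\ge2$, as $\Delta\to\infty$,}\label{main1}\\
  \log M(k,r,1)&=\big(\tfrac12+o(1)\big)\,kr\log r
  &&\text{for $k=o(r)$, as $r\to\infty$.}\label{main2}
\end{align}
Roughly speaking, Hadamard's bound for the lower level must be raised
to the $k$-th power. The examples have only $O(k+r)$ variables, so
that the encoding length of $M$ can be quadratic in the size~$N$. This
effect needs inequalities: in the optimistic scenario, and in the
pessimistic scenario with equations, the degree $k+r$ is sufficient.

One might expect the $kr$ indices in the certificate to be unavoidable
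for the same reason. Section~\ref{sec_np} shows that $k+r$ indices are
enough. As a consequence, an optimal solution is found among
$\binom{n+m+k}{k+r}\le 2^N$ candidates, and $n+m+k$ binary variables
can replace the roughly $km$ of the KKT approach. To the best of our
knowledge, no running time with an exponent linear in $N$ was known
for~\eqref{pblp}. Ketkov and Prokopyev~\cite{ketkov25} solve the
problem in polynomial time for a fixed number of lower level
constraints. Refining their method, Buchheim and Duer~\cite{duer26}
obtain fixed-parameter algorithms, which enumerate up to $2^{O(m^2)}$
cells of a hyperplane arrangement. Our bound is smaller than this when
$n+k=o(m^2)$, but unlike theirs it depends exponentially on $n$
and~$k$.

\section{Size of bilevel-correct bounds}\label{sec_bigm}

All data in this section are integers of absolute value at
most~$\Delta\ge1$. We begin with the upper bound. It relies on the
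following elementary fact, by which being a worst-case response
depends only on the support.

\begin{lemma}\label{lem_supp}
  Let $y'$ maximize a linear function $b^\top y$ over $Y(x')$. Let $y$
  be feasible for~\eqref{ll} at some~$x$, with $y_j=0$ whenever
  $y'_j=0$. Then $y\in Y(x)$, and $y$ maximizes the same function
  over~$Y(x)$.
\end{lemma}
\begin{proof}
  Let $\bar y$ be feasible for~\eqref{ll} at $x$, and put
  $v:=\bar y-y$. Then $Wv=0$, and $v_j\ge0$ whenever $y'_j=0$. For
  small $\varepsilon>0$, the vector $y'+\varepsilon v$ is thus
  feasible at~$x'$. This gives $q^\top v\ge0$, so $y\in Y(x)$. If also
  $\bar y\in Y(x)$, then $q^\top v=0$, hence
  $y'+\varepsilon v\in Y(x')$ and $b^\top v\le0$.
\end{proof}

\begin{theorem}\label{theo_upper}
  \textnormal{(a)} Every solvable instance of~\eqref{pblp} has an
  optimal solution $x$ with worst-case responses $y^1,\dots,y^k$ such
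  that all entries of these vectors are at most
  $$k^{(k+r+1)/2}\,\big(\sqrt{r+1}\,\Delta\big)^{k(r+1)}\;.$$
  \textnormal{(b)} In the optimistic scenario, and in the pessimistic
  scenario with $k$ coupling equations, every solvable instance has an
  optimal solution $x$ and a response $y\in Y(x)$ satisfying the
  coupling constraints such that all their entries are at most
  $(\sqrt{k+r}\,\Delta)^{k+r}$.
\end{theorem}
\begin{proof}
  For (a), let $x'$ be optimal, with worst-case responses
  $\bar y^1,\dots,\bar y^k$. Consider the polyhedron
  \begin{equation}\label{eq_copies}
    Tx+Wy^i=h,\quad A_ix+B_iy^i+s_i=a_i,\quad x,y^i,s_i\ge0
    \qquad(i=1,\dots,k)
  \end{equation}
  and its face defined by $y^i_j=0$ for all $i,j$ with
  $\bar y^i_j=0$. At each point of this face, $y^i$ is a worst-case
  response for row~$i$ by Lemma~\ref{lem_supp}, so that $x$ is
  feasible for~\eqref{pblp}. The face contains a point with $x=x'$.
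  Therefore $c^\top x$ attains its minimum over the face at a vertex,
  and this vertex yields an optimal solution.

  By Cramer's rule, each entry of the vertex is bounded by the
  absolute value of a determinant of order at most $k(r+1)$, formed
  from the right hand side of~\eqref{eq_copies} and from columns in
  the support of the vertex. The columns in the support are linearly
  independent, so at most $k+r$ of them belong to~$x$. These and the
  right hand side have Euclidean norm at most
  $\sqrt{k(r+1)}\,\Delta$, and all other columns have norm at most
  $\sqrt{r+1}\,\Delta$. Hadamard's inequality now gives~(a).

  For (b), a single copy suffices. In the optimistic scenario, we give
  slack variables to the leader and apply Lemma~\ref{lem_supp} with
  $b=0$. In the pessimistic scenario with equations, any
  $y'\in Y(x')$ maximizes both $B_iy$ and $-B_iy$ over $Y(x')$ for
  all~$i$, and we apply the lemma to all of these functions. In both
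  cases, an optimal solution is attained at a vertex of
  $\{(x,y)\ge0\mid Ax+By=a,~Tx+Wy=h\}$, which has $k+r$ equations.
\end{proof}

In the optimistic scenario, part~(b) is the classical vertex property
of bilevel linear optimization~\cite{bialas84}. We include it for
comparison, as the explicit bound in~\cite{buchheim23} has the larger
degree $(r+1)(k+r+m+1)$ in~$\Delta$.

The system~\eqref{eq_copies} is far from generic, since it repeats the
matrices $T$ and $W$ in each of its $k$ blocks. Nevertheless, the
degree in part~(a) is exact. In the following construction, the
follower chooses from a simplex whose $k$ vertices have consecutive
denominators close to~$\Delta^r$. Each coupling constraint singles out
one vertex, and the leader combines the resulting fractions into the
reciprocal of their common denominator.

\begin{theorem}\label{theo_lower}
  Let $k\ge1$ and $r\ge2$, and let $\Delta>k$ be a prime. There is a
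  solvable instance of~\eqref{pblp} with $n=2k-1$, $m=k+r-1$, and
  $q=0$ such that, for each feasible upper level decision, each
  feasible solution of~\eqref{ll} has an entry of size at least
  $$\frac{\Delta^{k(r+1)}}{2\,(k-1)!}\;.$$
\end{theorem}
\begin{proof}
  Put $D_i:=\Delta^r-i$ for $i=1,\dots,k$, and let $L$ be the least
  common multiple of $D_1,\dots,D_k$. We first recall the standard
  estimate for~$L$. Partial fraction decomposition gives
  $$\frac{(k-1)!}{D_1\cdots D_k}=
  \sum_{i=1}^k(-1)^{k-i}\binom{k-1}{i-1}\frac1{D_i}\;,$$
  so the left hand side is a positive integer multiple of~$1/L$. Using
  $r\ge2$ and $k(k+1)<\Delta^2$, we obtain
  \begin{equation}\label{eq_lcm}
    L\ge\frac{D_1\cdots D_k}{(k-1)!}
    \ge\frac{\Delta^{kr}}{(k-1)!}\Big(1-\frac{k(k+1)}{2\Delta^r}\Big)
    \ge\frac{\Delta^{kr}}{2\,(k-1)!}\;.
  \end{equation}

  Next, we choose the coefficients. The integers $L$ and
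  $\Delta^iL/D_i$, $i=1,\dots,k$, have no common prime divisor.
  Indeed, a prime dividing $L$ is different from $\Delta$ because
  $k<\Delta$, and it does not divide $L/D_i$ if $D_i$ contains it to
  the highest power. Hence there are integers $p_i$ with
  $\sum_ip_i\Delta^iL/D_i\equiv-1\pmod L$, and we may reduce them so
  that $0\le p_i<D_i$. Then
  $$\kappa:=\frac1L+\sum_{i=1}^k\Delta^i\,\frac{p_i}{D_i}$$
  is an integer, and $p_i/D_i\le1-1/L$ implies
  $0\le\kappa\le\Delta+\dots+\Delta^k$. By induction on~$k$, every
  integer in this range has a representation with $k$ digits from
  $\{0,\dots,\Delta\}$ in base~$\Delta$. We can thus write
  $$\kappa=\sum_{i=1}^k\kappa_i\Delta^{i-1}\quad\text{and}\quad
  p_i=\sum_{j=0}^{r-1}p_{ij}\Delta^j$$
  with $\kappa_i\in\{0,\dots,\Delta\}$ and
  $p_{ij}\in\{0,\dots,\Delta-1\}$.

  The leader minimizes a variable $t\ge0$ and has further variables
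  $x_1,\dots,x_{k-1}$ of arbitrary sign, each modeled as a difference
  of two non-negative variables. We set $x_0:=x_k:=0$. The follower
  has the objective~$0$, non-negative variables $w_1,\dots,w_k$ and
  $y_1,\dots,y_{r-1}$, and the $r$ equations
  \begin{equation}\label{eq_simplex}
    y_1=\Delta\sum_{j=1}^kw_j,\qquad
    y_j=\Delta y_{j-1}\quad(j=2,\dots,r-1),\qquad
    \Delta y_{r-1}-\sum_{j=1}^kj\,w_j=\Delta t\;.
  \end{equation}
  These say that $y_j=\Delta^j(w_1+\dots+w_k)$ for all $j$ and that
  $\sum_jD_jw_j=\Delta t$. The feasible set is therefore the convex
  hull of the $k$ points given by $w=(\Delta t/D_j)e_j$, for
  $j=1,\dots,k$. Define
  $$\beta_i(w,y):=p_{i0}\sum_{j=1}^kw_j+\sum_{j=1}^{r-1}p_{ij}y_j
  -k\sum_{j\neq i}w_j\;.$$
  This function takes the value $p_i\Delta t/D_i$ at the $i$-th point,
  and the value $(p_i-k)\Delta t/D_j$ at the $j$-th point for
  $j\neq i$. The first value is the maximum, since
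  $$p_iD_j-(p_i-k)D_i=p_i(i-j)+kD_i\ge0\;.$$
  As coupling constraints, we take
  $$\beta_i(w,y)-\kappa_it+\Delta x_i-x_{i-1}\le a_i
  \qquad(i=1,\dots,k)\;,$$
  where $a_k:=-\Delta$ and $a_i:=0$ otherwise. All coefficients of the
  instance lie in $[-\Delta,\Delta]$.

  The coupling constraints hold for all responses if and only if
  \begin{equation}\label{eq_worst}
    \Big(\frac{\Delta p_i}{D_i}-\kappa_i\Big)\,t+\Delta x_i-x_{i-1}\le a_i
    \qquad(i=1,\dots,k)\;.
  \end{equation}
  Multiply the $i$-th of these inequalities by $\Delta^{i-1}$ and add
  them. The variables $x_i$ cancel, and by the definition of $\kappa$
  we are left with $-t/L\le-\Delta^k$. Every feasible decision thus
  has $t\ge\Delta^kL$. Conversely, for $t=\Delta^kL$ we can choose
  $x_1,\dots,x_{k-1}$ successively so that the first $k-1$
  inequalities in~\eqref{eq_worst} are tight. Their weighted sum with
  the last one is tight as well, hence so is the last one. The
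  instance is therefore solvable. Finally, the last equation
  in~\eqref{eq_simplex} yields $y_{r-1}\ge t\ge\Delta^kL$, and the
  claim follows from~\eqref{eq_lcm}.
\end{proof}

For any $\Delta\ge2k$, Bertrand's postulate provides a prime in
$(\Delta/2,\Delta]$. Theorems~\ref{theo_upper} and~\ref{theo_lower}
hence prove~\eqref{main1}.

Large coefficients are not essential. Buchheim~\cite{buchheim23}
points out that a chain of doubling equations already forces
exponential values in a single-level problem. A pessimistic follower
allows the leader to use one such amplifier $k$ times in a row. To
obtain the right constant, we take the strongest amplifier available.
Let $\chi(s)\ge1$ be the largest absolute value of an entry of
$U^{-1}$, over all regular matrices $U\in\{0,1\}^{s\times s}$. Alon
and Vu~\cite{alon97} proved that
\begin{equation}\label{eq_av}
  \chi(s)=s^{(1/2+o(1))s}\;.
\end{equation}

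\begin{theorem}\label{theo_unit}
  Let $k\ge1$ and $s:=r-k-1\ge1$. There is a solvable instance
  of~\eqref{pblp} with $n=k$, $m=2r-1$, $q=0$, and all data in
  $\{0,\pm1\}$ such that each feasible $x$ satisfies
  $x_k\ge\chi(s)^k$ and each feasible solution of~\eqref{ll} at such
  an $x$ has an entry of size at least $\chi(s)^k/2$.
\end{theorem}
\begin{proof}
  Write $\chi:=\chi(s)$. Choose a regular $U\in\{0,1\}^{s\times s}$,
  indices $\mu,\nu$, and a sign $\delta$ with
  $(U^{-1})_{\mu\nu}=\delta\chi$. The follower has non-negative
  variables $y,u\in\R^k$ and $z\in\R$, as well as a vector
  $v\in\R^s$ modeled as a difference of two non-negative vectors. The
  $r$ lower level equations are
  $$y_i+u_i=x_i\quad(i=1,\dots,k),\qquad Uv=ze_\nu,\qquad
  \delta v_\mu=y_1+\dots+y_k\;.$$
  The equations involving $v$ can be satisfied if and only if
  $z=(y_1+\dots+y_k)/\chi$. The leader minimizes $x_k$ subject to the
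  coupling constraints
  $$x_{i-1}\le u_i+z\qquad(i=1,\dots,k)\;,$$
  where $x_0$ denotes the constant~$1$. Every response satisfies
  $u_i+z\ge u_i+y_i/\chi\ge x_i/\chi$, with equality for $y=x_ie_i$.
  Thus $x$ is feasible if and only if $x_i\ge\chi x_{i-1}$ for
  all~$i$. The instance is solvable, and feasibility implies
  $y_k+u_k=x_k\ge\chi^k$.
\end{proof}

If $k=o(r)$, then $s=(1-o(1))r$, and~\eqref{eq_av} gives the lower
bound in~\eqref{main2}. The upper bound follows from
Theorem~\ref{theo_upper}, because $(k+r+1)\log k=o(kr\log r)$. For
$k=\lfloor r/2\rfloor$, the instance has $N\le4r$. Among solvable
instances with at most $N$ variables and constraints and with data in
$\{0,\pm1\}$, the worst-case encoding length of the smallest
bilevel-correct integer is therefore $\Theta(N^2\log N)$. In the
situations of Theorem~\ref{theo_upper}(b), it is $O(N\log N)$.

\begin{remark}
  This obstruction is not specific to KKT conditions. Consider a
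  feasible system of $\rho$ linear equations in non-negative
  continuous variables and $\nu$ binary variables, with integer data
  bounded by~$\Delta'$. Fixing the binary variables and applying
  Cramer's rule, we find a solution whose entries are at most
  $(\nu+1)(\sqrt\rho\,\Delta')^\rho$. Suppose that the system has $x$
  among its continuous variables and only admits values of $x$ that
  are feasible for the instance of Theorem~\ref{theo_unit} with
  $k=\lfloor r/2\rfloor$. Then
  $\rho\log(\rho\Delta')+\log(\nu+1)=\Omega(N^2\log N)$. In
  particular, if $\nu$ and $\Delta'$ are polynomial in~$N$, the system
  needs $\Omega(N^2)$ equations.
\end{remark}

\section{Certificates of linear length}\label{sec_np}

We now show that an optimal solution is determined by a set of active
inequalities, however long its entries may be. Throughout this
section, we assume that $(T~W)$ has full row rank and that
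$W^\top\lambda\le q$ has a solution. Both assumptions are harmless:
dependent equations are redundant or contradictory, and without a dual
solution all sets $Y(x)$ are empty. Now $Y(x)\neq\emptyset$
whenever~\eqref{ll} is feasible.

The proof combines two known ideas. The first, due to
Zeng~\cite{zeng20}, is to let the leader propose a feasible
response~$y$ and to test the coupling constraints against all
responses that are at least as good for the follower. The second goes
back to Ueing~\cite{ueing72}; see also~\cite{hillestad80}. In reverse
convex optimization, a minimizer can be recovered by \emph{reversing}
the active constraints and \emph{maximizing} the objective, which is a
convex problem. Our observation is that Zeng's constraints are reverse
convex jointly in $x$ and $y$, and that their reversals are linear
systems in which no basis appears.

Write $z:=(x,y)\in\R^p$ with $p:=n+m$, and let
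$\xi:=(z,y^1,\dots,y^k)$. Consider the system
\begin{equation}\label{eq_fixed}
  Tx+Wy=h,\quad z\ge0,\qquad
  Tx+Wy^i=h,\quad q^\top y^i\le q^\top y,\quad y^i\ge0\quad(i=1,\dots,k)\;.
\end{equation}
For $J\subseteq\{1,\dots,p\}$ and $S\subseteq\{1,\dots,k\}$, let
$K(J,S)$ be the polyhedron of all $\xi$ satisfying~\eqref{eq_fixed}
and the reversed inequalities
\begin{equation}\label{eq_reversed}
  z_j\le0\quad(j\in J),\qquad A_ix+B_iy^i\ge a_i\quad(i\in S)\;.
\end{equation}
To break ties, we compare the vectors
$\varphi(z):=(c^\top x,z_1,\dots,z_p)$ lexicographically.

\begin{theorem}\label{theo_active}
  If~\eqref{pblp} is solvable, there are sets $J$ and $S$ with
  $|J|+|S|=p-r$ and a point $z^*=(x^*,y^*)$ such that
  \begin{enumerate}
  \item[\textnormal{(i)}] $x^*$ is optimal for~\eqref{pblp};
  \item[\textnormal{(ii)}] $\varphi$ attains a lexicographic maximum
    over $K(J,S)$, and this maximum is $\varphi(z^*)$;
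  \item[\textnormal{(iii)}] each solution of~\eqref{eq_fixed} with
    $z=z^*$ satisfies $A_ix+B_iy^i\le a_i$ for all~$i$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $P:=\{z\ge0\mid Tx+Wy=h\}$, and for $z\in P$ define
  $$g_i(z):=\sup\,\{A_ix+B_i\bar y-a_i\mid
  Tx+W\bar y=h,~q^\top\bar y\le q^\top y,~\bar y\ge0\}\;.$$
  The set over which we maximize contains $y$ and all of $Y(x)$, and
  it equals $Y(x)$ if $y\in Y(x)$. Hence the projection of
  $$Z:=\{z\in P\mid g_i(z)\le0\text{ for }i=1,\dots,k\}$$
  to the variables $x$ is the feasible set of~\eqref{pblp}. In
  particular, $g_i$ is finite at some point of~$P$. The dual feasible
  set does not depend on~$z$, so it is non-empty and
  $$g_i(z)=\min\,\{A_ix+\lambda^\top(h-Tx)+\lambda_0\,q^\top y-a_i\mid
  W^\top\lambda+\lambda_0q\ge B_i^\top,~\lambda_0\ge0\}$$
  for all $z\in P$. Taking one point from each minimal face of the
  dual feasible set, we see that $g_i$ is the minimum of finitely many
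  affine functions on~$P$. Thus $Z$ is a finite union of polyhedra in
  the non-negative orthant. As $c^\top x$ is bounded from below
  on~$Z$, the map $\varphi$ attains a lexicographic minimum over $Z$
  at some point~$z^*$. This point satisfies (i) and~(iii).

  For each~$i$, choose an affine function $\ell_i$ with
  $\ell_i\ge g_i$ on $P$ and $\ell_i(z^*)=g_i(z^*)$. The polyhedron
  $$Q:=\{z\in P\mid \ell_i(z)\le0\text{ for }i=1,\dots,k\}$$
  contains $z^*$ and is contained in~$Z$. So $z^*$ is also the
  lexicographic minimizer over~$Q$, and hence a vertex of~$Q$. Since
  $Q$ has finitely many vertices and extreme rays, $z^*$ minimizes
  $\varphi_\varepsilon(z):=c^\top x+\sum_j\varepsilon^jz_j$ over $Q$
  for all sufficiently small $\varepsilon>0$.

  The affine space defined by $Tx+Wy=h$ has dimension $p-r$. By
  duality and Carath\'eodory's theorem, there are sets $J$ and $S$
  with $|J|+|S|\le p-r$, indexing inequalities of $Q$ that are tight
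  at~$z^*$, and multipliers $\mu_j,\nu_i\ge0$ such that
  \begin{equation}\label{eq_mult}
    \varphi_\varepsilon(z)-\varphi_\varepsilon(z^*)
    =\sum_{j\in J}\mu_jz_j-\sum_{i\in S}\nu_i\ell_i(z)
  \end{equation}
  holds on this affine space. At least $p-r$ inequalities are tight at
  the vertex~$z^*$, so we can achieve $|J|+|S|=p-r$ by adding indices
  with multiplier zero. We fix a pair $(J,S)$ that occurs for a
  sequence of values $\varepsilon$ tending to zero.

  Every $\xi\in K(J,S)$ has $z_j=0$ for $j\in J$ and
  $\ell_i(z)\ge g_i(z)\ge0$ for $i\in S$. By~\eqref{eq_mult}, we get
  $\varphi_\varepsilon(z)\le\varphi_\varepsilon(z^*)$ along the whole
  sequence, so $\varphi(z)$ is lexicographically at most
  $\varphi(z^*)$. Moreover, $z^*_j=0$ for $j\in J$ and
  $g_i(z^*)=\ell_i(z^*)=0$ for $i\in S$. Choosing each $y^i$ as a
  maximizer in the definition of $g_i(z^*)$ thus extends $z^*$ to a
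  point of $K(J,S)$. This proves~(ii).
\end{proof}

\begin{corollary}\label{cor_cert}
  Feasibility of~\eqref{pblp} has a certificate, verifiable in
  polynomial time, that consists of $k+r$ indices out of $n+m+k$. If
  the instance is solvable, an optimal solution can be computed in
  time $\binom{n+m+k}{k+r}$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
  The pair $(J,S)$ is specified by the $k+r$ indices that it omits.
  Given the pair, we maximize $\varphi$ lexicographically over
  $K(J,S)$ by solving $p+1$ linear optimization problems, and we
  reject if one of them is infeasible or unbounded. This takes
  polynomial time, as all optimal values are attained at vertices of
  $K(J,S)$. We then test the resulting $x$ for feasibility by solving
  \eqref{ll} and maximizing each $B_iy$ over~$Y(x)$. For the first
  claim, apply Theorem~\ref{theo_active} with $c=0$. For the second,
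  try all pairs and return the best feasible~$x$.
\end{proof}

The decision version of~\eqref{pblp} is the feasibility problem in
which the bound on the objective is added as a coupling constraint.
Its certificates thus need only $n+m+k+1$ bits, regardless of the size
of the coefficients.

Theorem~\ref{theo_active} also leads to a reformulation. As noted
in~\cite{buchheim23}, dualizing the problem of finding a worst-case
response produces products of dual variables with~$x$. These products
disappear if we dualize over the whole polyhedron $K(J,S)$, where $x$
is a variable. Write~\eqref{eq_fixed} as $E\xi\le e$, and write the
list of all $p+k$ possible inequalities in~\eqref{eq_reversed} as
$F\xi\le f$. For a number $\Lambda$, define vectors $u_i$ and $v$ by
$$u_i^\top\xi:=A_ix+B_iy^i,\qquad
v^\top\xi:=\Lambda^{p+1}c^\top x+\sum_{j=1}^p\Lambda^{p+1-j}z_j\;.$$
With $\mathbf 1$ denoting the all-ones vector, consider
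\begin{equation}\label{mip}\tag{PBLP-MIP}
\begin{array}{lll}
  \min & \, c^\top x\\
  \textnormal{~s.t.} & E\xi\le e,\quad F\xi\le f+M(\mathbf 1-\sigma),
    \quad\sigma\in\{0,1\}^{p+k}\\
  & E^\top\pi^i+F^\top\tau^i=u_i+v & (i=1,\dots,k)\\
  & e^\top\pi^i+f^\top\tau^i\le a_i+v^\top\xi & (i=1,\dots,k)\\
  & \pi^i\ge0,\quad 0\le\tau^i\le M\sigma & (i=1,\dots,k)\;.
\end{array}
\end{equation}

\begin{theorem}\label{theo_mip}
  For every feasible solution of~\eqref{mip}, the vector $x$ is
  feasible for~\eqref{pblp}. One can compute $\Lambda$ and $M$ in
  polynomial time such that both problems have the same optimal value
  whenever~\eqref{pblp} is solvable.
\end{theorem}
\begin{proof}
  Take a feasible solution of~\eqref{mip}, and let $K$ be the
  polyhedron $K(J,S)$ whose reversed inequalities are those with
  $\sigma_j=1$. Then $\xi\in K$, and weak duality gives
  \begin{equation}\label{eq_robust}
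    (u_i+v)^\top\bar\xi\le a_i+v^\top\xi
    \qquad\text{for all }\bar\xi\in K\text{ and }i=1,\dots,k\;.
  \end{equation}
  The set $Y(x)$ is non-empty because $y$ is feasible for~\eqref{ll}.
  Suppose that some $\bar y\in Y(x)$ violates the $i$-th coupling
  constraint. Replacing $y^i$ by $\bar y$ turns $\xi$ into a point
  $\bar\xi\in K$ with $v^\top\bar\xi=v^\top\xi$ and
  $u_i^\top\bar\xi>a_i$, which contradicts~\eqref{eq_robust}. This
  shows the first claim.

  For the second claim, scale all data to integers. Use Hadamard's
  inequality to compute an integer $H\ge1$ bounding the absolute
  values of all subdeterminants of
  $\big(\begin{smallmatrix}E&e\\F&f\end{smallmatrix}\big)$. Let
  $\Gamma\ge1$ bound $\|c\|_1$, all $\|u_i\|_1$, and all $|a_i|$, and
  put $\Lambda:=1+2\Gamma H^3$. We will use that a polynomial with
  leading coefficient at most $-H^{-2}$ and all other coefficients at
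  most $2\Gamma H$ is negative at~$\Lambda$, as follows by summing a
  geometric series.

  Let $J$, $S$, and $z^*$ be as in Theorem~\ref{theo_active}, let
  $\sigma$ be the incidence vector of $(J,S)$, and put $K:=K(J,S)$.
  By~(ii), the points of $K$ with $z=z^*$ form a non-empty face. Let
  $\xi$ be a vertex of this face. Each vertex of $K$ has entries of
  size at most $H$ with a common denominator of at most~$H$, and the
  recession cone of $K$ is generated by integer vectors with entries
  of size at most~$H$; see~\cite[Chapter~10]{schrijver86}. We
  verify~\eqref{eq_robust} on these vertices and generators.

  If a vertex $\bar\xi$ has $\bar z=z^*$, then~\eqref{eq_robust}
  holds by~(iii). Otherwise, (ii) shows that the first non-zero entry
  of $\varphi(\bar z)-\varphi(z^*)$ is negative, and hence at most
  $-H^{-2}$. The expression
  $v^\top(\bar\xi-\xi)+(u_i^\top\bar\xi-a_i)$ is then a polynomial in
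  $\Lambda$ of the kind described above, so it is negative. Now let
  $\eta$ be one of the generators. If its $z$-part is non-zero, the
  same argument gives $(u_i+v)^\top\eta<0$. If its $z$-part is zero,
  then $v^\top\eta=0$, and~(iii) applied to the ray $\xi+\R_+\eta$
  gives $u_i^\top\eta\le0$. Thus~\eqref{eq_robust} holds on all
  of~$K$.

  By strong duality, there are $\pi^i,\tau^i\ge0$ that satisfy the
  second and third line of constraints in~\eqref{mip}, with
  $\tau^i_j=0$ whenever $\sigma_j=0$. We can take them to be basic
  solutions. Their entries are then bounded by the subdeterminants of
  $(E^\top~F^\top~u_i+v)$, while the entries of $F\xi-f$ are bounded
  in terms of $H$, $F$, and~$f$. A common upper bound $M$, independent
  of $J$ and~$S$, can be computed in polynomial time. For this~$M$, we
  have found a feasible solution of~\eqref{mip} with $x=x^*$.
\end{proof}

Note that~\eqref{mip} retains an optimal solution but need not
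describe the entire feasible set. Its constants are large, and we have
made no attempt to optimize them.

\begin{remark}
  Up to a constant factor, the certificates of
  Corollary~\ref{cor_cert} cannot be shortened unless the exponential
  time hypothesis fails. Under this hypothesis, 3-SAT with $\nu$
  variables and $O(\nu)$ clauses cannot be solved in time
  $2^{o(\nu)}$~\cite{impagliazzo01}. The usual bilevel model of binary
  variables~\cite{audet97} has a unique lower level response and turns
  such a formula into an instance of~\eqref{pblp} with $N=O(\nu)$.
  This excludes both a running time of $2^{o(N)}$ times a polynomial
  and certificates of $o(N)$ bits that are verifiable in polynomial
  time. In terms of the numbers of variables and constraints, the
  certificates of~\cite{buchheim23} can therefore be improved to
  linear length and no further, whereas a bilevel-correct bound
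  for~\eqref{pblp} must have at least quadratic length in the worst
  case.
\end{remark}

\end{document}
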